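# An ADMM-based SQP method with unbounded Hessian approximations for separably smooth nonconvex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Jian proved that their ADMM-based SQP method converges to a single KKT point of a linearly constrained semialgebraic problem under assumptions that include a uniform bound on the Hessian approximations. We determine how far this bound can be relaxed. We assume that the objective has a Lipschitz gradient and is coercive on the feasible set, and that the regularized models are sufficiently convex. The penalty parameter is nondecreasing, has controlled increments, and dominates the curvature of the last block model, or of both block models if the last constraint matrix lacks full row rank. Let $h_k$ bound the model curvature and the penalty at iteration $k$. For semialgebraic objectives, the whole primal-dual sequence converges to a KKT point if $\sum_{j\le k}1/h_j=k^{1-o(1)}$, and this condition is necessary in the worst case. We also find the exact worst-case condition for each Łojasiewicz exponent $\theta\in[1/2,1)$. When $h_k$ has order $k^\alpha$, it is $\alpha<2(1-\theta)$.

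**Keywords:** Nonconvex optimization; SQP; ADMM; Unbounded Hessian approximations; Łojasiewicz inequality; Convergence

## 1 Introduction

Many models in signal processing and statistical learning involve two groups of variables that interact only through linear equations [2]. We study such problems in the form

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}$$

where $f:R^{n_1}\to R$ and $g:R^{n_2}\to R$ are smooth and possibly nonconvex. The alternating direction method of multipliers (ADMM) minimizes the augmented Lagrangian

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2 \tag{2}$$

first in $x$ and then in $y$, after which it updates $\lambda$.

For nonconvex problems, Li and Pong [3], Wang et al. [4], and Boţ and Nguyen [5] derived convergence of the whole ADMM sequence from the Kurdyka–Łojasiewicz (KL) property and a rank or range condition. Yashtini [6] allowed variable metrics, and El Bourkhissi and Necoara [7] allowed constraints that are nonlinear in one block. Zhang and Luo [8] avoided rank conditions by smoothing the proximal center. Recently, Lin et al. [9] treated two nonsmooth blocks under a subtransversality condition. In these works, the proximal metrics are fixed or uniformly bounded.

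Such a bound is a real restriction for sequential quadratic programming (SQP), since the standard estimates for quasi-Newton matrices allow their norms to grow with $k$. For trust region methods, Powell [10] showed that linear growth still forces the gradient to zero along a subsequence, and Diouane et al. [11] gave complexity bounds. These results do not give convergence of the iterates. The closest result that does is due to Frankel et al. [12], for forward-backward methods on KL functions. Their metrics may grow, provided that the reciprocals of the largest eigenvalues are not summable and that the largest and smallest eigenvalues remain comparable.

Liu and Jian [1] combined SQP and ADMM by applying one Bregman-regularized ADMM sweep to each quadratic subproblem. Their Theorem 2 gives convergence to a KKT point for semialgebraic $f$ and $g$. Its assumptions include full row rank of $B$, coercivity of $f$ and $g$, a uniform bound $h$ on the Hessian approximations, and a penalty threshold that is quadratic in $h$.

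In this paper, we replace the uniform bound by an exact growth condition. Let $h_k$ bound the model curvature and the penalty at iteration $k$. Under Assumptions 1–3 below, which state the conditions summarized in the abstract, we prove the following.

- For semialgebraic $f$ and $g$, the whole primal-dual sequence converges to a KKT point if
$$\lim_{k\to\infty}\frac{\log\sum_{j\le k}1/h_j}{\log k}=1. \tag{3}$$
The condition numbers of the models may be unbounded. This result contains [1, Theorem 2].
- Every sequence $h_k\ge2$ that violates (3) admits a convex semialgebraic counterexample.
- For a given Łojasiewicz exponent, convergence of the primal iterates is decided, in the worst case, by an explicit series. The series also takes account of growing lower bounds on the curvature.
- If $B$ has full row rank, the penalty threshold is linear in the curvature of the last block model, and this order is optimal. With a fixed penalty, the first block may use modified BFGS matrices with no boundedness assumption.

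To our knowledge, the growth criterion is new even for the variable metric gradient method.

Section 2 contains a lemma on scalar sequences and the algorithm. Section 3 proves the convergence theorems and their sharpness, and Sect. 4 concludes.

**Notation.** We write $z=(x,y)$, $w=(z,\lambda)$, $F(z)=f(x)+g(y)$, $D=[A\ \ B]$ and $Z=\{z:Dz=b\}$. The KKT residuals at $w^k$ are

$$r^k=Dz^k-b,\qquad e^k=(e_x^k,e_y^k)=D^T\lambda^k-\nabla F(z^k).$$

A point $z$ is *stationary* if it is the primal part of a KKT point. The orthogonal projector onto a subspace $U$ is $\Pi_U$. Also, $t_+=\max\{t,0\}$ and $\|x\|_H^2=x^THx$. The letter $K$ denotes a positive constant that is independent of $k$ and may change from line to line.

## 2 Preliminaries and ADMM-based SQP method

**Definition 1** Problem (1) has *exponent* $\theta\in[1/2,1)$ at $\bar z\in Z$ if, for some $K$ and all $z\in Z$ near $\bar z$,

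$$\big(F(z)-F(\bar z)\big)_+^{\theta}\le K\,\|\Pi_{\ker D}\nabla F(z)\|. \tag{4}$$

At a nonstationary point, every $\theta$ is an exponent. An exponent can always be increased. If $f$ and $g$ are continuously differentiable and semialgebraic, then some exponent exists at each point of $Z$. This is the Łojasiewicz inequality [13] for the restriction of $F$ to $Z$.

For sequences with $0<\inf_jm_j\le m_k\le h_k$, put

$$S_k=\sum_{j=0}^k\frac1{h_j},\qquad M_k=\sum_{j=0}^k\frac1{m_j},\qquad
\Theta(s)=\begin{cases}e^{-s},&\theta=1/2,\\ (1+s)^{-1/(2\theta-1)},&\theta>1/2.\end{cases}$$

**Definition 2** The sequences $\{m_k\}$ and $\{h_k\}$ satisfy the *growth condition* $(G_\theta)$ if $S_k\to\infty$ and

$$\sum_{k=0}^\infty\frac1{m_k}\sqrt{\frac{\Theta(cS_k)}{M_k}}<\infty\quad\text{for every }c>0. \tag{5}$$

The value of $c$ matters only when $\theta=1/2$.

The usual KL argument first proves finite length and then derives rates. We proceed in the opposite order, as is sometimes done for dissipative evolution equations [16]. In the next lemma, part (i) adapts the rate argument of [14, 12], and part (ii) is a form of Copson's inequality [15].

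**Lemma 1** *Let $\{a_k\}_{k\ge k_0}$ be nonnegative and nonincreasing, and let $\delta_k=a_k-a_{k+1}$.*

*(i) If $a_{k+1}^{2\theta}\le Kh_k\delta_k$ for all $k\ge k_0$, then $a_k=O(\Theta(cS_k))$ for some $c>0$.*

*(ii) For every $k\ge k_0$,*

$$\sum_{j\ge k}\sqrt{\frac{\delta_j}{m_j}}\le\sqrt{M_ka_k}+\frac32\sum_{j\ge k}\frac1{m_j}\sqrt{\frac{a_j}{M_j}}. \tag{6}$$

*Proof* (i) We may assume that all $a_k$ are positive. Recall that $\{1/h_k\}$ is bounded. If $\theta=1/2$, then for some $c>0$,

$$a_{k+1}\le\frac{a_k}{1+1/(Kh_k)}\le e^{-c/h_k}a_k .$$

Now let $\kappa=2\theta-1>0$. If $a_{k+1}\ge a_k/2$, then

$$a_{k+1}^{-\kappa}-a_k^{-\kappa}\ge\kappa a_k^{-2\theta}\delta_k\ge\frac{\kappa}{4Kh_k}.$$

Otherwise, the same difference is at least $(2^\kappa-1)a_{k_0}^{-\kappa}$. It is therefore always at least $c/h_k$ for some $c>0$. Iterating these estimates proves (i), because $S_k-\sum_{j=k_0}^{k-1}1/h_j$ is bounded.

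(ii) If $a_j>0$, the arithmetic-geometric mean inequality and the bound $\delta_j/\sqrt{a_j}\le2(\sqrt{a_j}-\sqrt{a_{j+1}})$ give

$$\sqrt{\frac{\delta_j}{m_j}}\le\frac1{2m_j}\sqrt{\frac{a_j}{M_j}}+\sqrt{M_j}\big(\sqrt{a_j}-\sqrt{a_{j+1}}\big).$$

This also holds if $a_j=0$. Sum the last term by parts and use $\sqrt{M_j}-\sqrt{M_{j-1}}\le1/(m_j\sqrt{M_j})$. $\square$

Let $\phi$ and $\psi$ be continuously differentiable and strongly convex, with moduli $\sigma_\phi$ and $\sigma_\psi$. The Bregman distance of $\phi$ is $\Delta_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$, and $\Delta_\psi$ is defined likewise. With

$$Q_k(x,y)=-(\lambda^k)^T(Ax+By-b)+\frac{\beta_k}2\|Ax+By-b\|^2,$$

one iteration reads

$$\begin{aligned}
x^{k+1}&=\arg\min_x\Big\{\nabla f(x^k)^T(x-x^k)+\tfrac12\|x-x^k\|_{H_k^x}^2+\Delta_\phi(x,x^k)+Q_k(x,y^k)\Big\},\\
y^{k+1}&=\arg\min_y\Big\{\nabla g(y^k)^T(y-y^k)+\tfrac12\|y-y^k\|_{H_k^y}^2+\Delta_\psi(y,y^k)+Q_k(x^{k+1},y)\Big\},\\
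\lambda^{k+1}&=\lambda^k-\beta_kr^{k+1}.
\end{aligned} \tag{7}$$

Write $d^k=(d_x^k,d_y^k)=z^{k+1}-z^k$ and $q^k=Bd_y^k$. Define $p^k=(p_x^k,p_y^k)$ by

$$p_x^k=H_k^xd_x^k+\nabla\phi(x^{k+1})-\nabla\phi(x^k),\qquad p_y^k=H_k^yd_y^k+\nabla\psi(y^{k+1})-\nabla\psi(y^k),$$

and let $T_k^x=\langle p_x^k,d_x^k\rangle$, $T_k^y=\langle p_y^k,d_y^k\rangle$ and $T_k=T_k^x+T_k^y$. The optimality conditions of the two subproblems are

$$\nabla f(x^k)+p_x^k=A^T(\lambda^{k+1}+\beta_kq^k),\qquad \nabla g(y^k)+p_y^k=B^T\lambda^{k+1}. \tag{8}$$

Consequently,

$$e^{k+1}=p^k-\big(\nabla F(z^{k+1})-\nabla F(z^k)\big)-\beta_k(A^Tq^k,0). \tag{9}$$

**Algorithm 1** (ADMM-based SQP)

**Step 0.** Choose $w^0$, $\phi$ and $\psi$, and put $k=0$.

**Step 1.** Choose symmetric matrices $H_k^x$ and $H_k^y$ and a penalty $\beta_k>0$.

**Step 2.** Compute $w^{k+1}$ from (7), increase $k$ by one, and go to Step 1.

*Remark 1* With $\beta_k\equiv\beta$, this is the algorithm of [1]. Remark 4 explains why the penalty has to be allowed to grow when $\{H_k^y\}$ is unbounded.

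## 3 Convergence analysis

We impose one assumption on the problem, one on the models, and one on the penalty.

**Assumption 1** The gradients $\nabla f$ and $\nabla g$ are Lipschitz continuous with moduli $\ell_f,\ell_g>0$. The set $Z$ is nonempty, and $\{z\in Z:F(z)\le t\}$ is bounded for every $t$.

**Assumption 2**

(i) There are $\mu_x>\ell_f/2$ and $\mu_y>\ell_g/2$ such that $H_k^x+\sigma_\phi I\succeq\mu_xI$ and $H_k^y+\sigma_\psi I\succeq\mu_yI$ for all $k$.

(ii) The numbers $m_k$ and $h_k$ satisfy $0<\inf_jm_j\le m_k\le h_k$ and

$$m_k\|d^k\|^2\le T_k,\qquad\|p^k\|^2\le h_kT_k,\qquad\beta_k\le h_k. \tag{10}$$

**Assumption 3** The sequence $\{\beta_k\}$ is nondecreasing, and one of the following holds.

(a) $BB^T\succeq\sigma_0I$ with $\sigma_0>0$, $\beta_{k+1}\le2\beta_k$, and $\|p_y^k\|^2\le\nu_kT_k^y$ for numbers $\nu_k\ge\mu_y$ such that

$$\frac{\ell_g}{2\mu_y}+\sup_k\frac{4(\nu_k+\Lambda_k)}{\sigma_0\beta_k}<1,\qquad\Lambda_k:=\Big(\sqrt{\nu_k}+\frac{\ell_g}{\sqrt{\mu_y}}\Big)^2. \tag{11}$$

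(b) $A$ and $B$ are arbitrary, and

$$\beta_0\ge1/\varepsilon,\qquad\beta_{k+1}\le(1+\varepsilon)\beta_k,\qquad\|p^k\|^2\le\varepsilon\beta_kT_k. \tag{12}$$

Here $\varepsilon\in(0,1]$ is a constant fixed in the proof of Lemma 4. It depends only on $A,B,\ell_f,\ell_g,\mu_x,\mu_y$.

*Remark 2* By Assumption 2(i), the functions $\frac12\|\cdot\|^2_{H_k^x}+\phi$ and $\frac12\|\cdot\|^2_{H_k^y}+\psi$ are strongly convex. Thus (7) is well defined, $T_k^x\ge\mu_x\|d_x^k\|^2$, and $T_k^y\ge\mu_y\|d_y^k\|^2$.

A convex function $\omega$ with an $L$-Lipschitz gradient satisfies [21, Theorem 2.1.5]

$$\|\nabla\omega(u)-\nabla\omega(v)\|^2\le L\langle\nabla\omega(u)-\nabla\omega(v),u-v\rangle.$$

Hence, if $\nabla\phi$ and $\nabla\psi$ have Lipschitz moduli $\ell_\phi$ and $\ell_\psi$, one may take

$$m_k=\min\{\mu_x,\mu_y\},\qquad\nu_k=\|H_k^y\|+\ell_\psi,\qquad h_k=\max\{\|H_k^x\|+\ell_\phi,\ \nu_k,\ \beta_k\}.$$

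The last inequality in (12) then holds if $\varepsilon\beta_k\ge\max\{\|H_k^x\|+\ell_\phi,\nu_k\}$. In case (a), the size of $H_k^x$ places no restriction on the penalty.

*Remark 3* The hypotheses of [1, Theorem 2] imply Assumptions 1, 2 and 3(a), with the same $\beta$ and with constant $m_k$ and $h_k$. Only (11) needs to be checked. In the notation of [1], put $\nu=h+\ell_\psi$ and

$$\mu_y=\ell_g+\frac{4\nu^2+4(\nu+\ell_g)^2}{\sigma_0\beta}+\eta^y .$$

Assumption 2 of [1] says that $H_k^y+\sigma_\psi I\succeq\mu_yI$, so $\mu_y\le\nu$. With $\nu_k=\nu$, it follows that $\nu_k\le\nu^2/\mu_y$ and $\Lambda_k\le(\nu+\ell_g)^2/\mu_y$. The left side of (11) is therefore at most $1-\eta^y/\mu_y$.

We next construct a potential function whose estimates do not deteriorate as $h_k$ grows. Put

$$\mathcal L_k=\mathcal L_{\beta_k}(w^k),\qquad E_k=T_k+\beta_k\|q^k\|^2+\beta_k\|r^{k+1}\|^2,$$

and let $\eta_x=1-\ell_f/(2\mu_x)$ and $\eta_y=1-\ell_g/(2\mu_y)$.

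**Lemma 2** *Under Assumptions 1–3,*

$$\mathcal L_{k+1}-\mathcal L_k\le-\eta_xT_k^x-\eta_yT_k^y-\frac{\beta_k}2\|q^k\|^2+\frac{3\beta_k}2\|r^{k+1}\|^2. \tag{13}$$

*Moreover, every $\hat z=(\hat x,\hat y)\in Z$ satisfies*

$$\Big|\mathcal L_k-F(\hat z)-\frac{\beta_k}2\|r^k\|^2\Big|\le|\langle e^k,z^k-\hat z\rangle|+\frac{\ell_f}2\|x^k-\hat x\|^2+\frac{\ell_g}2\|y^k-\hat y\|^2. \tag{14}$$

*Proof* The function $Q_k$ is quadratic, and $\nabla_yQ_k(z^{k+1})=-\nabla g(y^k)-p_y^k$. Hence

$$Q_k(x^{k+1},y^{k+1})-Q_k(x^{k+1},y^k)=-\langle\nabla g(y^k),d_y^k\rangle-T_k^y-\frac{\beta_k}2\|q^k\|^2 .$$

Also, $g(y^{k+1})-g(y^k)\le\langle\nabla g(y^k),d_y^k\rangle+\frac{\ell_g}2\|d_y^k\|^2$. The $y$-update thus changes $\mathcal L_{\beta_k}$ by at most $-\eta_yT_k^y-\frac{\beta_k}2\|q^k\|^2$. In the same way, the $x$-update changes it by at most $-\eta_xT_k^x$. The multiplier update adds $\beta_k\|r^{k+1}\|^2$, and the passage to $\beta_{k+1}\le2\beta_k$ adds at most half as much. This proves (13).

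For (14), note that $(\lambda^k)^Tr^k=\langle\nabla F(z^k)+e^k,z^k-\hat z\rangle$, and compare $F(\hat z)$ with the linearization of $F$ at $z^k$. $\square$

The next lemma uses a potential of the type found in [1, 5], together with a feasible comparison point as in [4].

**Lemma 3** *Under Assumptions 1, 2 and 3(a), there are numbers $V_k$ and points $\hat z^k\in Z$ such that, for $k\ge2$ and with $\delta_k=V_k-V_{k+1}$,*

$$E_k\le K\delta_k,\qquad0\le V_{k+1}-F(\hat z^{k+1})\le K\delta_k,\qquad\|z^k-\hat z^k\|\le K\|r^k\|. \tag{15}$$

*In addition, $\|e_y^{k+1}\|^2\le K\beta_kE_k$.*

*Proof* By (9) and (11),

$$\|e_y^{k+1}\|^2\le\big(\|p_y^k\|+\ell_g\|d_y^k\|\big)^2\le\Lambda_kT_k^y\le\tfrac14\sigma_0\beta_kT_k^y. \tag{16}$$

This gives the last assertion. By (8), $-\beta_kB^Tr^{k+1}=p_y^k-e_y^k$, and so

$$2\beta_k\|r^{k+1}\|^2\le\frac4{\sigma_0\beta_k}\big(\nu_kT_k^y+\|e_y^k\|^2\big).$$

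Define $V_k=\mathcal L_k+4\|e_y^k\|^2/(\sigma_0\beta_k)$. Combining these estimates with (13) and $\beta_{k+1}\ge\beta_k$, we obtain

$$\delta_k\ge\eta_xT_k^x+\Big(\eta_y-\frac{4(\nu_k+\Lambda_k)}{\sigma_0\beta_k}\Big)T_k^y+\frac{\beta_k}2\|q^k\|^2+\frac{\beta_k}2\|r^{k+1}\|^2 .$$

By (11), this yields $E_k\le K\delta_k$.

Let $\hat z^k=(x^k,\,y^k-B^T(BB^T)^{-1}r^k)$. Then $\hat z^k\in Z$ and $\|z^k-\hat z^k\|^2\le\|r^k\|^2/\sigma_0$. Since $\nu_k\ge\mu_y$, we have $\sigma_0\beta_k\ge4\Lambda_k\ge16\ell_g$. The right side of (14) is therefore at most

$$\Big(\frac18+\frac1{32}\Big)\beta_k\|r^k\|^2+\frac{2\|e_y^k\|^2}{\sigma_0\beta_k}.$$

It follows that

$$0\le V_k-F(\hat z^k)\le\beta_k\|r^k\|^2+\frac{6\|e_y^k\|^2}{\sigma_0\beta_k}.$$

At index $k+1$, the last expression is at most $2E_k$ by (16). This completes the proof of (15). $\square$

Without a rank condition, we control $r^{k+1}$ through the Douglas–Rachford operator of two subspaces. Its contraction property is known [17], and we include the short proof.

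**Lemma 4** *Under Assumptions 1, 2 and 3(b), there are numbers $V_k$ and points $\hat z^k\in Z$ that satisfy (15) for $k\ge2$. In addition, $\|e^{k+1}\|^2\le K\beta_kE_k$.*

*Proof* In this proof, all constants depend only on $A,B,\ell_f,\ell_g,\mu_x,\mu_y$. The last assertion follows from (9) and (12).

Since $b\in\operatorname{Im}D$, the component of $\lambda^k$ orthogonal to $\operatorname{Im}D$ is constant and plays no role. We may thus work within $\operatorname{Im}D=U+W$, where $U=\operatorname{Im}A$ and $W=\operatorname{Im}B$. Put

$$N=(U\cap W)^\perp,\qquad J=\Pi_U\Pi_W+(I-\Pi_U)(I-\Pi_W).$$

Both $J$ and $J^T$ fix $U\cap W$ pointwise, so $J$ commutes with $\Pi_N$. Furthermore,

$$\|s\|^2-\|Js\|^2=\|(I-\Pi_U)\Pi_Ws\|^2+\|\Pi_U(I-\Pi_W)s\|^2 .$$

Because $U^\perp\cap W^\perp=\{0\}$, the right side vanishes only for $s\in U\cap W$. Hence there is $\rho\in(0,1)$ with $\|Js\|\le\rho\|s\|$ on $N$.

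Let $s^k=r^{k+1}-q^k=r^k+Ad_x^k$. Subtracting consecutive instances of (8) gives, for $k\ge1$,

$$\begin{aligned}
-\beta_kA^T(s^k+q^{k-1})&=\nabla f(x^k)-\nabla f(x^{k-1})+p_x^k-p_x^{k-1}-(\beta_k-\beta_{k-1})A^Tq^{k-1},\\
-\beta_kB^Tr^{k+1}&=\nabla g(y^k)-\nabla g(y^{k-1})+p_y^k-p_y^{k-1}.
\end{aligned}$$

By (12), each right side has squared norm at most $K\varepsilon\beta_k(E_k+E_{k-1})$. Since $\|\Pi_Uv\|\le K\|A^Tv\|$ and $\|\Pi_Wv\|\le K\|B^Tv\|$ for all $v$,

$$\beta_k\|\Pi_U(s^k+q^{k-1})\|^2+\beta_k\|\Pi_Wr^{k+1}\|^2\le K\varepsilon(E_k+E_{k-1}). \tag{17}$$

The relations $(I-\Pi_U)s^k=(I-\Pi_U)r^k$, $s^{k-1}=r^k-q^{k-1}$ and $q^{k-1}\in W$ imply

$$s^k-Js^{k-1}=\Pi_U(s^k+q^{k-1})+(I-2\Pi_U)\Pi_Wr^k .$$

Set $u_k=\beta_k\|\Pi_Ns^k\|^2$ and $\bar E_k=E_k+E_{k-1}+E_{k-2}$. Using (17) at $k$ and $k-1$, we get

$$\sqrt{u_k}\le\rho\sqrt{(1+\varepsilon)u_{k-1}}+K\sqrt{\varepsilon\bar E_k},\qquad k\ge2.$$

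Require $1+\varepsilon\le\rho^{-1/2}$. Young's inequality then gives

$$u_k\le\rho u_{k-1}+K\varepsilon\bar E_k. \tag{18}$$

Next, $r^{k+1}=(I-\Pi_W)s^k+\Pi_Wr^{k+1}$ and $W^\perp\subseteq N$. Therefore

$$\beta_k\|r^{k+1}\|^2\le2u_k+K\varepsilon(E_k+E_{k-1}). \tag{19}$$

Let $\eta=\min\{\eta_x,\eta_y,1/2\}$, and let $\hat z^k$ be the projection of $z^k$ onto $Z$. Then $\|z^k-\hat z^k\|\le K\|r^k\|$. By (14), the bound on $e^{k+1}$, Young's inequality and (19), there is a constant $K_0$ such that

$$\begin{aligned}
|\mathcal L_{k+1}-F(\hat z^{k+1})|&\le\frac\eta8E_k+K\beta_k\|r^{k+1}\|^2\\
&\le\frac\eta8E_k+K_0u_k+K\varepsilon(E_k+E_{k-1}).
\end{aligned} \tag{20}$$

With $\Gamma=\max\{K_0,\,5\rho/(1-\rho)\}$, define

$$V_{k+1}=\mathcal L_{k+1}+\Gamma u_k+\frac\eta2E_k+\frac\eta4E_{k-1},\qquad k\ge1 .$$

Relations (13) and (19) give $\mathcal L_{k+1}-\mathcal L_k\le-\eta E_k+4u_k+K\varepsilon\bar E_k$. Relation (18) gives $\Gamma(u_k-u_{k-1})\le-5u_k+K\varepsilon\bar E_k$. Hence

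$$\delta_k\ge u_k+\Big(\frac\eta4-K\varepsilon\Big)\bar E_k,\qquad k\ge2. \tag{21}$$

Now fix $\varepsilon$ so that, in addition, $K\varepsilon\le\eta/8$ in (20) and (21). Then $u_k+\bar E_k\le K\delta_k$. By (20), $0\le V_{k+1}-F(\hat z^{k+1})\le K(u_k+\bar E_k)$, and (15) follows. $\square$

We can now prove global convergence.

**Theorem 1** *Suppose that Assumptions 1–3 hold.*

*(i) The sequence $\{z^k\}$ is bounded, $\sum_kE_k<\infty$, and $r^k\to0$. The sequence $\{V_k\}$ has a finite limit $V_*$, and $F=V_*$ on the set $\Omega\subseteq Z$ of cluster points of $\{z^k\}$.*

*(ii) We have $\min_{j\le k}\big(\|e^{j+1}\|^2+\|r^{j+1}\|^2\big)\le K/S_k$. If $S_k\to\infty$, then some cluster point of $\{w^k\}$ is a KKT point.*

*Proof* (i) By (15), $\{V_k\}_{k\ge2}$ is nonincreasing, and

$$\min_ZF\le F(\hat z^{k+1})\le V_{k+1}\le V_2.$$

Thus $\{\hat z^k\}$ is bounded, $V_*$ is finite, and $\sum_kE_k<\infty$. Since $\beta_k\ge\beta_0$, we get $r^k\to0$ and hence $z^k-\hat z^k\to0$. Finally, (15) gives $F(\hat z^k)\to V_*$.

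(ii) From (9), (10) and $h_k\ge\beta_k\ge\beta_0$,

$$\|e^{k+1}\|^2+\|r^{k+1}\|^2\le Kh_kE_k. \tag{22}$$

Divide by $h_k$ and sum to obtain the stated bound. If $S_k\to\infty$, the same summation shows that the residuals tend to zero along a subsequence. Along it, $D^T\lambda^k$ is bounded. Since $\lambda^k\in\lambda^0+\operatorname{Im}D$, so is $\lambda^k$. Any cluster point of this subsequence is a KKT point. $\square$

The next theorem is our main convergence result. As in [9], the Łojasiewicz inequality is imposed on the original problem, not on the potential.

**Theorem 2** *Suppose that Assumptions 1–3 hold, that problem (1) has exponent $\theta$ at each point of $\Omega$, and that $(G_\theta)$ holds. Then $\sum_k\|z^{k+1}-z^k\|<\infty$, and $\{z^k\}$ converges to a stationary point $z^*$. For some $c>0$,*

$$\|z^k-z^*\|\le K\sqrt{M_k\Theta(cS_k)}+K\sum_{j\ge k}\frac1{m_j}\sqrt{\frac{\Theta(cS_j)}{M_j}}. \tag{23}$$

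*If $\{m_k\}$ is bounded, as in Remark 2, then the whole sequence $\{w^k\}$ converges to a KKT point.*

*Proof* The set $\Omega$ is compact, $F$ is constant on it, and the distance from $\hat z^k$ to $\Omega$ tends to zero. As in [18], cover $\Omega$ by finitely many neighborhoods on which (4) holds. For all large $k$, this gives

$$\big(F(\hat z^{k+1})-V_*\big)_+^{2\theta}\le K\|\Pi_{\ker D}\nabla F(\hat z^{k+1})\|^2 .$$

Since $\Pi_{\ker D}\nabla F(z^{k+1})=-\Pi_{\ker D}e^{k+1}$, relations (15) and (22) bound the right side by $Kh_k\delta_k$.

Put $a_k=V_k-V_*$. By (15), $a_{k+1}\le(F(\hat z^{k+1})-V_*)_++K\delta_k$. As $2\theta\ge1$, $\delta_k\to0$ and $h_k\ge\beta_0$, it follows that

$$a_{k+1}^{2\theta}\le K\big(h_k\delta_k+\delta_k^{2\theta}\big)\le Kh_k\delta_k$$

for large $k$. Lemma 1(i) now gives $a_k\le K\Theta(cS_k)$ for some $c>0$.

By (10) and (15), $\|d^k\|\le K\sqrt{\delta_k/m_k}$. Lemma 1(ii) and (5) therefore yield finite length and (23). The limit $z^*$ is stationary by Theorem 1(ii).

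Suppose finally that $\{m_k\}$ is bounded. Then $M_k$ has order $k$, and (5) says that $\sum_{k\ge1}\sqrt{\Theta(cS_k)/k}<\infty$. The terms of this series are nonincreasing, so $k\,\Theta(cS_k)\to0$.

Given $k$, let $n=k+\lceil\beta_k\rceil$. Since $h_j\ge\beta_j\ge\beta_k$ for $j\ge k$, we have $S_n-S_k\le1+1/\beta_0$. Hence $\Theta(cS_k)\le K\Theta(cS_n)$, and

$$\beta_kE_k\le K\beta_ka_k\le Kn\,\Theta(cS_n)\to0 .$$

In case (a), Lemma 3 gives $B^T\lambda^k\to\nabla g(y^*)$, and $B^T$ is injective. In case (b), Lemma 4 gives $D^T\lambda^k\to\nabla F(z^*)$, and $\lambda^k\in\lambda^0+\operatorname{Im}D$. Thus $\{\lambda^k\}$ converges in both cases. The limit of $\{w^k\}$ is a KKT point by Theorem 1(ii). $\square$

We now show that $(G_\theta)$ cannot be weakened. An ill-conditioned model can turn a small gradient into a much longer sideways move than forward move, and the series (5) measures the total effect.

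**Theorem 3** *Let $\theta\in[1/2,1)$ and $1\le m_k\le h_k/2$, and suppose that $(G_\theta)$ fails. Then there are an instance of (1) and a run of Algorithm 1 with $\beta_k\equiv1$ such that:*

*(i) $f$ and $g$ are convex and coercive, and they are semialgebraic if $\theta$ is rational;*

*(ii) the problem has exponent $\theta$ at every feasible point;*

*(iii) Assumptions 1, 2 and 3(a) hold with the given $m_k$ and $h_k$;*

*(iv) $\{z^k\}$ does not converge to a stationary point.*

*Proof* Let $\gamma=1/(1-\theta)\ge2$, $0<\chi\le1/(4\gamma)$ and $\zeta(t)=\int_0^{t_+}\min\{s,1\}^{\gamma-1}\,ds$. For $x\in R^2$ and $y\in R$, take

$$f(x)=\chi\zeta(|x_1|)+\chi\zeta(|x_2|-1),\qquad g(y)=\tfrac12y^2,\qquad A=0,\quad B=7,\quad b=0 .$$

Then (i) and Assumption 1 hold, with $\ell_f=1/4$ and $\ell_g=1$. The critical set of $f$ is $\{0\}\times[-1,1]$. Near it, with $t=\max\{|x_1|,(|x_2|-1)_+\}$, we have $f\le\chi t^\gamma$ and $\|\nabla f\|\ge\chi t^{\gamma-1}$. Since $\gamma\theta=\gamma-1$, (ii) holds.

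Choose $\phi=\frac12\|\cdot\|^2$, $\psi=\frac12|\cdot|^2$, $H_k^y=0$ and $H_k^x=G_k-I$, where $G_k$ will satisfy $m_kI\preceq G_k\preceq h_kI$. Start from $x^0=(1,0)$ and $y^0=\lambda^0=0$. Then $y^k=\lambda^k=0$ for all $k$, and

$$x^{k+1}=x^k-G_k^{-1}\nabla f(x^k).$$

Assertion (iii) holds with $\mu_x=\mu_y=\nu_k=1$, because the left side of (11) equals $1/2+20/49$.

If $\{S_k\}$ is bounded, take $G_k=h_kI$. Then $x_1^k\ge\prod_{j\ge0}(1-\chi/h_j)>0$, which proves (iv).

Otherwise, $S_k\to\infty$ and the series (5) diverges for some $c>0$. Require also that $\chi\le c/8$. Let $s_j=j$ if $\theta=1/2$, and let $s_j=2^j-1$ if $\theta>1/2$. For $j\ge1$, put

$$b_j=s_j-s_{j-1}\ge1,\qquad I_j=\{k:s_{j-1}<S_k\le s_j\},\qquad W_j=\sum_{k\in I_j}\frac1{m_k}.$$

Since $1/h_k\le1/2$, we have $\sum_{k\in I_j}1/h_k\ge b_j-1/2\ge b_j/2$. Hence $W_j\ge b_j$. For $k\in I_j$, set $\tau_k=b_j/(2W_j)\le1/2$ and

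$$G_k^{-1}=\frac1{h_k}I+\Big(\frac1{m_k}-\frac1{h_k}\Big)v_kv_k^T,\qquad v_k=\big(\sqrt{\tau_k},\ \pm\sqrt{1-\tau_k}\big)^T,$$

with signs to be chosen. The eigenvalues of $G_k$ are $m_k$ and $h_k$. As long as $|x_2^k|\le1$, the iteration is

$$x_1^{k+1}=x_1^k-\chi t_k(x_1^k)^{\gamma-1},\qquad x_2^{k+1}=x_2^k\mp\xi_k,$$

where

$$t_k=\frac1{h_k}+\Big(\frac1{m_k}-\frac1{h_k}\Big)\tau_k,\qquad\xi_k=\chi\Big(\frac1{m_k}-\frac1{h_k}\Big)\sqrt{\tau_k(1-\tau_k)}\,(x_1^k)^{\gamma-1}.$$

These formulas define $x_1^k$ and $\xi_k$ independently of the signs. They give $t_k\le1$, $0<x_1^k\le1$ and $\xi_k\le1/8$.

We claim that $\sum_k\xi_k=\infty$. The sum of $t_k$ over $I_1\cup\dots\cup I_j$ is at most $2s_j$. If $\gamma=2$, it follows that

$$x_1^k\ge e^{-4\chi j}\ge e^{-cj/2},\qquad k\in I_j .$$

If $\gamma>2$, we use the inequality $(1-u)^{2-\gamma}\le1+2(\gamma-2)u$, valid for $0\le u\le1/(2\gamma)$. It gives $(x_1^{k+1})^{2-\gamma}\le(x_1^k)^{2-\gamma}+2(\gamma-2)\chi t_k$, and hence

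$$(x_1^k)^{2-\gamma}\le1+s_j=2^j,\qquad k\in I_j .$$

In this case $b_j=2^{j-1}$ and $1/(2\theta-1)=\gamma/(\gamma-2)$. In both cases, we conclude that

$$\sqrt{b_j}\,(x_1^k)^{\gamma-1}\ge K^{-1}\sqrt{\Theta(cs_{j-1})},\qquad k\in I_j .$$

Moreover, $\xi_k\ge\frac{\chi}{4m_k}\sqrt{b_j/W_j}\,(x_1^k)^{\gamma-1}$ for $k\in I_j$. With $M_{-1}=0$, we also have

$$\sum_{k\in I_j}\frac1{m_k\sqrt{M_k}}\le2\sum_{k\in I_j}\big(\sqrt{M_k}-\sqrt{M_{k-1}}\big)\le2\sqrt{W_j}.$$

Together, these estimates give

$$\sum_{k\in I_j}\frac1{m_k}\sqrt{\frac{\Theta(cS_k)}{M_k}}\le2\sqrt{W_j\,\Theta(cs_{j-1})}\le K\sum_{k\in I_j}\xi_k .$$

Summing over $j$ proves the claim.

Now choose the signs so that $x_2^k$ increases until it is at least $1/2$, then decreases until it is at most $-1/2$, and so on. Every phase ends, because $\sum_k\xi_k=\infty$. Throughout, $|x_2^k|\le5/8$. Thus $\{x^k\}$ does not converge. $\square$

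Theorems 2 and 3 take a simple form for the class of all semialgebraic problems.

**Corollary 1** *Suppose that Assumptions 1–3 hold and that $f$ and $g$ are semialgebraic. If*

$$S_k\to\infty\quad\text{and}\quad\frac{\log M_k}{\log S_k}\to1, \tag{24}$$

*then $\{z^k\}$ converges to a stationary point. For constant $m_k$, condition (24) is (3), and under it $\{w^k\}$ converges to a KKT point.*

*Conversely, if $1\le m_k\le h_k/2$ and (24) fails, then there are a convex semialgebraic instance and a run satisfying Assumptions 1–3 for which $\{z^k\}$ does not converge to a stationary point.*

*Proof* Since $\Omega$ is compact and $F$ is constant on it, a finite cover provides one exponent for all points of $\Omega$. By Theorems 2 and 3, it suffices to show that (24) implies every $(G_\theta)$ and follows from the conditions $(G_\theta)$ with rational $\theta$.

Under (24), for each $\theta$ and $c$ there is $\kappa>1$ with $\Theta(cS_k)\le KM_k^{-\kappa}$. The series $\sum_km_k^{-1}M_k^{-(1+\kappa)/2}$ converges by comparison with an integral, so $(G_\theta)$ holds.

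Conversely, $(G_\theta)$ gives

$$\sqrt{M_k\Theta(S_k)}\le\sum_{j\le k}\frac1{m_j}\sqrt{\frac{\Theta(S_j)}{M_j}}\le K .$$

For $\theta>1/2$, this means that $S_k\le M_k\le K(1+S_k)^{1/(2\theta-1)}$. Letting $\theta\uparrow1$ through rational values yields (24). $\square$

By Remark 3, Corollary 1 contains [1, Theorem 2]. Condition (3) holds if $h_k=k^{o(1)}$. It also holds if $h_k$ is bounded on a set of indices of positive lower density, however large it is elsewhere. The spectral condition of [12] falls under the case $M_k=O(S_k)$ of (24).

**Corollary 2** *Suppose that Assumptions 1–3 hold, that (1) has exponent $\theta$ at each point of $\Omega$, and that $h_k=O(k^\alpha)$ with $0\le\alpha<2(1-\theta)$. Then $\{w^k\}$ converges to a KKT point, and for some $c>0$,*

$$\|z^k-z^*\|=\begin{cases}O\big(\exp(-ck^{1-\alpha})\big),&\theta=1/2,\\ O\big(k^{-(2-2\theta-\alpha)/(4\theta-2)}\big),&\theta>1/2.\end{cases}$$

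*For every $\alpha\ge2(1-\theta)$, convergence to a KKT point can fail.*

*Proof* We may replace $m_k$ by its infimum. Since $S_k\ge k^{1-\alpha}/K$, condition $(G_\theta)$ holds, and (23) gives the rates. If $\alpha\ge2(1-\theta)$, then the sequences $m_k=1$ and $h_k=2(k+1)^\alpha$ violate (5), and Theorem 3 applies. $\square$

Since (10) concerns only the steps actually taken, the results apply to quasi-Newton matrices whose norms are not controlled. We use the trace argument of Powell, as presented by Byrd and Nocedal [19].

**Corollary 3** *Suppose that Assumptions 1, 2(i) and 3(a) hold with $\beta_k\equiv\beta$, that $f$ and $g$ are semialgebraic, and that $\nabla\phi$ is $\ell_\phi$-Lipschitz. Let $H_0^x\succ0$. Keep $H_{k+1}^x=H_k^x$ if $s:=d_x^k$ is zero, and otherwise set*

$$H_{k+1}^x=H_k^x-\frac{H_k^xss^TH_k^x}{s^TH_k^xs}+\frac{vv^T}{v^Ts},$$

*where $v$ is any vector with $0<\|v\|^2\le Lv^Ts$ and $L$ is fixed. Then $\{w^k\}$ converges to a KKT point.*

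An admissible choice, in the spirit of [20], is $v=\nabla f(x^{k+1})-\nabla f(x^k)+2\ell_fs$ with $L=3\ell_f$.

*Proof* The update preserves positive definiteness. Let $\omega_k=\|H_k^xs\|^2/(s^TH_k^xs)$, with $\omega_k=0$ if $s=0$. Taking traces gives

$$\sum_{j\le k}\omega_j\le\operatorname{tr}H_0^x+L(k+1).$$

By the inequality in Remark 2 and the Cauchy–Schwarz inequality, $\|p_x^k\|^2\le(\omega_k+\ell_\phi)T_k^x$. By (11), $\nu_k\le\sigma_0\beta$. Thus Assumption 2(ii) holds with $m_k=\min\{\mu_x,\mu_y\}$ and $h_k=\omega_k+\ell_\phi+(1+\sigma_0)\beta$. Finally,

$$S_k\ge\frac{(k+1)^2}{\sum_{j\le k}h_j}\ge\frac{k+1}K,$$

so (3) holds and Corollary 1 applies. $\square$

*Remark 4* Condition (11) asks for a penalty of order $\nu_k$, and this order cannot be lowered. Take scalar variables with

$$f(x)=\tfrac12x^2,\quad g=0,\quad A=0,\quad B=1,\quad b=0,\quad\phi=\psi=\tfrac12|\cdot|^2,\quad H_k^x=0 .$$

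Fix any $\beta\ge16$, and let $1+H_k^y$ run periodically through $3\beta,\,3\beta,\,1$. Assumptions 1 and 2 hold, and one may take $\nu_k=3\beta$. With $\lambda^{-1}=\lambda^0+\beta y^0$, relations (7) and (8) give

$$\lambda^{k+1}=\frac{1+H_k^y}{1+H_k^y+\beta}\,\big(2\lambda^k-\lambda^{k-1}\big).$$

Over one period, $(\lambda^k,\lambda^{k-1})^T$ is multiplied by

$$\begin{pmatrix}3t/2&-3t/2\\3/2&-9/8\end{pmatrix},\qquad t=\frac1{1+\beta}.$$

The characteristic polynomial takes the value $33t/16-1/8<0$ at $-1$. Hence there is an eigenvalue below $-1$, and $\{\lambda^k\}$ is unbounded for suitable $(y^0,\lambda^0)$.

## 4 Conclusions

Under Assumptions 1–3, the uniform bound on the Hessian approximations in the ADMM-based SQP method can be replaced by the growth condition $(G_\theta)$. For semialgebraic problems and constant lower curvature bounds, the resulting requirement is $\sum_{j\le k}1/h_j=k^{1-o(1)}$. Both conditions are necessary in the worst case over problems and matrix sequences, although an individual run may converge without them.

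Two questions remain open here. When the lower bounds $m_k$ are unbounded, we have proved whole-sequence convergence only for the primal iterates. We also do not know whether a fixed penalty suffices when the last block uses BFGS matrices without a safeguard.
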